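# Unique Solvability Of Complementarity Problems Defined By Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive definiteness of a real square matrix $A$, symmetric or not, can be recognized up to sign from the semidefinite linear complementarity problems of the map $X\mapsto AXA^t$. Bhimashankaram, Parthasarathy, Murthy and Murthy proved that all these problems are uniquely solvable if, and only if, $A$ is positive definite or negative definite, and they gave four further equivalent conditions. They obtain uniqueness from trace inequalities and existence from Karamardian's theorem. In this article we prove the whole equivalence by elementary linear algebra. One induction, which removes an eigenvector at each step, gives existence and uniqueness together. For positive definite $A$ of any order, it also leads to a formula for the solution in terms of an invariant subspace.

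*Key words:* Semidefinite complementarity, positive definite matrices, multiplicative transformation, unique solvability.

## 1. Introduction

Every real symmetric matrix $Q$ can be written in exactly one way as $Y-X$, where $X$ and $Y$ are symmetric positive semidefinite and $XY=0$. If the equation is changed to $Q=Y-AXA^t$, one obtains the semidefinite linear complementarity problem (SDLCP) of the multiplicative transformation $L_A(X)=AXA^t$. For symmetric positive definite $A$, a change of variables by $A^{1/2}$ restores the original question. The difficulty lies with nonsymmetric $A$. In that case $L_A$ need not be monotone, so the theory of monotone complementarity problems does not apply directly.

Gowda and Song [3] introduced the $\boldsymbol{R_0}$, $\boldsymbol P$ and global unique solvability (GUS) properties for SDLCP. The main theorem of Bhimashankaram, Parthasarathy, Murthy and Murthy [1, Theorem 17] says that for $L_A$ these properties, and two others, are each equivalent to definiteness of $A$. Further properties of this transformation are studied by Parthasarathy, Sampangi Raman and Sriparna [8], by Gowda, Song and Ravindran [4] and by Balaji and Parthasarathy [2]. Sivakumar [11] treats matrices of rank one and gives a recent short survey.

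The proof in [1] has three main ingredients. Uniqueness comes from comparing two solutions through matrix identities and trace inequalities. Existence comes from Karamardian's theorem [6], which rests on topological fixed point theory. The $\boldsymbol P$-property comes from a general theorem in [3]. As far as we know, all earlier proofs for nonsymmetric $A$ obtain existence from Karamardian's theorem or from degree theory.

The proof in this article needs none of these ingredients. It rests on one observation: if $A$ is positive definite and $Qu=\lambda Au$ with $\operatorname{Re}\lambda\le 0$, then every solution satisfies $Yu=0$. In a suitable basis this determines one row and one column of $Y$, and what remains is the same problem in order $n-1$. We use only two spectral facts. The first is that a complex square matrix has an eigenvalue. The second, needed only for the $\boldsymbol P$-property, is that commuting real symmetric matrices have a common basis of eigenvectors.

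Section 2 fixes the notation. Section 3 contains the proof (Lemma 3 and Theorem 4), followed by the formula for the solution. Section 4, which is independent of the rest, gives a brief verification of the other principal result of [1], on generalized principal pivotal transforms (PPTs).

## 2. Notation and Preliminaries

We write $A^t$ for the transpose of $A$, $A^*$ for its conjugate transpose, and $\mathcal S^n$ for the space of real symmetric matrices of order $n$. The notation $X\succeq0$ means that $X$ is Hermitian and positive semidefinite, and $X\preceq0$ means $-X\succeq0$.

A complex square matrix $A$, not necessarily Hermitian, is called *positive definite* if $\operatorname{Re}z^*Az>0$ for all complex $z\neq0$. It is *negative definite* if $-A$ is positive definite. For real $A$ it is enough to test real vectors, because
$$\operatorname{Re}\,(x+iy)^*A(x+iy)=x^tAx+y^tAy\qquad(x,y\in\boldsymbol R^n).$$
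So the definition agrees with that of [1].

A positive definite matrix $A$ is nonsingular. Directly from the definition, $A^*$, the principal submatrices of $A$, and $S^*AS$ for $S$ of full column rank are positive definite. Hence so is $A^{-1}=A^{-1}A^*(A^{-1})^*$.

Let $L:\mathcal S^n\to\mathcal S^n$ be linear and let $Q\in\mathcal S^n$. A solution of $SDLCP(Q,L)$ is a matrix $X\in\mathcal S^n$ with
$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad XY=0. \tag{1}$$
By transposition, $XY=0$ is equivalent to $YX=0$.

**Definition 1** ([3]). The map $L$ has the *GUS property* if (1) has exactly one solution for each $Q\in\mathcal S^n$. It is $\boldsymbol{R_0}$ if $X=0$ is the only solution for $Q=0$. It has the *$\boldsymbol P$-property* if $X=0$ is the only $X\in\mathcal S^n$ with $XL(X)=L(X)X\preceq0$.

## 3. SDLCP and Definite Matrices

We take $N=AXA^t$ as the unknown in place of $X$, so that the data and the unknowns all transform alike under a change of basis. We allow complex entries so that eigenvectors are available.

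**Definition 2.** Let $A\in\boldsymbol C^{n\times n}$ be nonsingular and let $Q$ be Hermitian of order $n$. A *splitting* for $(A,Q)$ is a pair $(Y,N)$ of complex matrices such that
$$Q=Y-N,\qquad Y\succeq0,\qquad N\succeq0,\qquad YA^{-1}N=0. \tag{2}$$

The reduction in the next proof is modelled on the usual proof of Schur's triangularization theorem.

**Lemma 3.** If $A\in\boldsymbol C^{n\times n}$ is positive definite and $Q$ is Hermitian, then there is exactly one splitting for $(A,Q)$.

**Proof.** We use induction on $n$. For $n=1$ the only splitting is $Y=\max(Q,0)$, $N=\max(-Q,0)$. Let $n>1$.

A pair $(Y,N)$ is a splitting for $(A,Q)$ if, and only if, $(N,Y)$ is one for $(A^*,-Q)$. This exchange replaces $A^{-1}Q$ by $-(QA^{-1})^*$. As $QA^{-1}$ is similar to $A^{-1}Q$, it replaces each eigenvalue $\lambda$ by $-\bar\lambda$. We may therefore assume that
$$Qu=\lambda Au\quad\text{for some } u\ne0 \text{ and some }\lambda\text{ with }\operatorname{Re}\lambda\le0. \tag{3}$$

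Let $S$ have first column $u$, and let its other columns be a basis of $(Au)^\perp$. It is nonsingular because $u^*Au\neq0$. Conditions (2) are invariant when the congruence $M\mapsto S^*MS$ is applied to all of $A,Q,Y,N$. After this congruence, (3) holds with $u=e_1$, the first unit vector, and
$$A=\begin{bmatrix}a&*\\0&A_1\end{bmatrix},\qquad Q=\begin{bmatrix}q&0\\0&Q_1\end{bmatrix}. \tag{4}$$
The zero block of $A$ comes from the choice of $S$. Those of $Q$ then come from (3) and $Q=Q^*$. Here $A_1$ is positive definite, and $q\le0$ since $q\operatorname{Re}(1/a)=\operatorname{Re}\lambda$ and $\operatorname{Re}(1/a)>0$.

Any splitting satisfies $YA^{-1}Y=YA^{-1}Q$, and so by (3)
$$(Yu)^*A^{-1}(Yu)=\lambda\,u^*Yu .$$
The right side has nonpositive real part and $A^{-1}$ is positive definite. Hence $Yu=0$. Thus any splitting has the form
$$Y=\begin{bmatrix}0&0\\0&Y_1\end{bmatrix},\qquad N=\begin{bmatrix}-q&0\\0&N_1\end{bmatrix}. \tag{5}$$
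For all matrices of this form, (4) gives $YA^{-1}N=\operatorname{diag}(0,\,Y_1A_1^{-1}N_1)$. Since $-q\ge0$, the pair (5) is a splitting for $(A,Q)$ exactly when $(Y_1,N_1)$ is a splitting for $(A_1,Q_1)$. By induction there is exactly one such pair. □

We can now prove Theorem 17 of [1].

**Theorem 4.** For $A\in\boldsymbol R^{n\times n}$ and $L_A(X)=AXA^t$, the six statements below are equivalent.

(i) One of $A$ and $-A$ is positive definite.

(ii) No $SDLCP(Q,L_A)$ with $Q\in\mathcal S^n$ has more than one solution.

(iii) $L_A$ has the GUS property.

(iv) $L_A$ has the $\boldsymbol P$-property.

(v) $L_A$ is $\boldsymbol{R_0}$.

(vi) The only $X\in\mathcal S^n$ with $XAX=0$ is $X=0$.

**Proof.** Since $L_{-A}=L_A$, we may take $A$ positive definite whenever (i) is assumed.

(i) ⇒ (iii). Let $Q\in\mathcal S^n$. The unique splitting for $(A,Q)$ is real, because its complex conjugate is also a splitting. Under the invertible substitution $N=AXA^t$, the condition $N\succeq0$ becomes $X\succeq0$, and $YA^{-1}N=YXA^t$. So real splittings correspond one to one with solutions of (1).

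(iii) ⇒ (ii) ⇒ (v). These are immediate, as $X=0$ solves $SDLCP(0,L_A)$.

(i) ⇒ (iv). Let a nonzero $X\in\mathcal S^n$ commute with $L_A(X)$. Choose a common real unit eigenvector $v$, with $Xv=\sigma v$, $AXA^tv=\tau v$ and $\sigma\ne0$. Premultiplying the second equation by $v^tA^{-1}$ gives
$$\sigma\,v^tA^tv=\tau\,v^tA^{-1}v .$$
Both quadratic forms are positive, so $v^tXL_A(X)v=\sigma\tau>0$. Thus $XL_A(X)\preceq0$ fails.

(iv) ⇒ (vi). If $XAX=0$, then $XL_A(X)$ and its transpose $L_A(X)X$ both vanish. Hence $X=0$.

(v) ⇒ (i) and (vi) ⇒ (i). Here we keep the rank one argument of [1]. If (i) fails, then $x^tAx=0$ for some real $x\neq0$. Indeed, if the form takes opposite signs at two vectors, these are linearly independent and the form vanishes somewhere on the segment joining them. The matrix $X=xx^t$ is nonzero and satisfies $XAX=0$. It also solves $SDLCP(0,L_A)$, since $X\succeq0$ and $AXA^t\succeq0$. So both (v) and (vi) fail. □

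The proof of the main theorem is now complete. The same induction also describes the solution. In [1] a closed form is given for order two, and the general case is reduced to a constrained quadratic matrix equation. Part (b) below applies in every order.

In part (a), the relation between the ranks and the eigenvalues of $Q$ is [1, Theorem 18]. The agreement of the eigenvalue counts for $Q$ and $A^{-1}Q$ is a classical inertia theorem of Wielandt and of Ostrowski and Schneider (see [7]). The proof of (b) starts from a rank factorization, as in [1], and follows the familiar practice of solving Riccati equations through invariant subspaces [10].

**Theorem 5.** Let $A\in\boldsymbol R^{n\times n}$ be positive definite and let $Q\in\mathcal S^n$. Let $X$ solve $SDLCP(Q,L_A)$ and put $Y=AXA^t+Q$. Count eigenvalues with algebraic multiplicity.

(a) Each of $Q$ and $A^{-1}Q$ has exactly $\operatorname{rank}X$ eigenvalues with negative real part and exactly $\operatorname{rank}Y$ eigenvalues with positive real part.

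(b) Let $V\subseteq\boldsymbol R^n$ consist of the real vectors in the sum of the generalized eigenspaces of $A^{-1}Q$ for the eigenvalues with negative real part. If $V=\{0\}$, then $X=0$. Otherwise, for any real matrix $U$ whose columns form a basis of $V$,
$$X=-U\,(U^tAU)^{-1}\,(U^tQU)\,(U^tA^tU)^{-1}\,U^t. \tag{6}$$

**Proof.** (a) We prove the statement for complex splittings, with $N$ in place of $X$, along the induction of Lemma 3. It is clear for $n=1$. The exchange of $(A,Q)$ with $(A^*,-Q)$ interchanges the negative and positive assertions. The congruence preserves ranks, preserves the counts for $Q$ by Sylvester's law of inertia, and replaces $A^{-1}Q$ by a similar matrix.

In (4), $A^{-1}Q$ is block triangular with diagonal blocks $\lambda$ and $A_1^{-1}Q_1$, and $\operatorname{Re}\lambda$ has the sign of $q$. On passing from $(A_1,Q_1)$ to $(A,Q)$, therefore, $\operatorname{rank}N$ and the two negative counts all increase by one if $q<0$, and are unchanged if $q=0$. The two positive counts and $\operatorname{rank}Y$ are unchanged in both cases.

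(b) By (a), $\dim V=\operatorname{rank}X$, so we may suppose $X\ne0$. Let the columns of $U$ be any real basis of the column span of $X$. Write $X=UZU^t$ with $Z$ symmetric positive definite, and put $K=U^tAU$, which is positive definite. Cancelling the factor $ZU^t$, which has full row rank, from $YX=0$ gives
$$QU=-AUZK^t. \tag{7}$$
Hence the column span of $X$ is invariant under $A^{-1}Q$, which acts on it with matrix $-ZK^t$. If $ZK^tw=\mu w$ with $w\ne0$, then $w^*K^tw=\mu\,w^*Z^{-1}w$, so $\operatorname{Re}\mu>0$. The column span of $X$ is therefore contained in $V$, and it equals $V$ by dimension. Premultiplying (7) by $U^t$ gives $U^tQU=-KZK^t$. Solving for $Z$ yields (6). □

For an illustration, take
$$A=\begin{bmatrix}3&4\\-4&3\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$
The matrix $A$ is positive definite, but $L_A$ is not monotone, since $tr(QL_A(Q))=-14$. The eigenvalues of $A^{-1}Q$ are $\pm1/5$, and $V$ is spanned by $(1,-2)^t$. Formula (6) gives
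$$X=\frac1{75}\begin{bmatrix}1&-2\\-2&4\end{bmatrix},\qquad Y=\frac13\begin{bmatrix}4&2\\2&1\end{bmatrix}.$$

## 4. Generalized PPTs and Positive Semidefinite Matrices

For completeness we verify Theorem 8 of [1], with the pivot block permuted into the leading position. The method is not new. It is the usual change of variables for a nonsingular pivot (compare [9, Proposition 2.1]), with a check that a residual term vanishes. Related results on the symmetric part of a generalized PPT are given in [5]. Below, $E^+$ denotes the Moore-Penrose inverse of $E$.

**Theorem 6.** Let $A$ be a real square matrix, partitioned with $E$ square, and let $M$ be its generalized PPT:
$$A=\begin{bmatrix}E&F\\G&H\end{bmatrix},\qquad M=\begin{bmatrix}E^+&-E^+F\\GE^+&H-GE^+F\end{bmatrix}.$$
If $v^tAv\ge0$ for all real $v$, then $v^tMv\ge0$ for all real $v$.

**Proof.** Given $x$ and $y$, put $z=E^+(x-Fy)$ and $w=x-Fy-Ez$. From $E^tEE^+=E^t$ we get $E^tw=0$, so $w^t(E+E^t)w=0$. As $E+E^t\succeq0$, this gives $(E+E^t)w=0$, and hence $Ew=0$. The vector $z$ lies in the column span of $E^+$, which is that of $E^t$. Thus $z^tw=0$, that is, $z^tx=z^t(Ez+Fy)$. Consequently
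$$\begin{bmatrix}x\\y\end{bmatrix}^tM\begin{bmatrix}x\\y\end{bmatrix}=z^tx+y^t(Gz+Hy)=\begin{bmatrix}z\\y\end{bmatrix}^tA\begin{bmatrix}z\\y\end{bmatrix}\ge0.\qquad\square$$
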